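\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\title{Elementary Evaluation of Two Integrals of Dotsenko-Fateev Type\\
       from Random-Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forrester \& Zuk used the Dotsenko-Fateev formula to evaluate (i) the triple
integral for the mean squared S-matrix elements of the Gaussian orthogonal
ensemble with $M$ ideal channels, and (ii) the $(p+q)$-fold integral that fixes
the leading non-oscillatory term of the dynamical density-density correlator of
the Calogero-Sutherland model at coupling $p/q$, with $p,q$ coprime. We prove
both evaluations without the Dotsenko-Fateev formula or the Selberg integral.
The first takes one change of variables. The second is the continuum limit of a
known sum over Young diagrams, which we derive by partial fractions. The same
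limit proves the Laguerre-type integral identity of Forrester \& Zuk for
positive coupling and all real exponents at which it converges.
\end{abstract}

\section{The GOE Integral with Ideal Channels}

\subsection{Background}

Chaotic scattering with time-reversal symmetry is modelled by a Hamiltonian from
the Gaussian Orthogonal Ensemble (GOE), coupled to $M$ external channels. When
all the channels transmit perfectly, the supersymmetry method expresses the mean
squared modulus of an off-diagonal S-matrix element as $I_M/4$ \cite{PWZLW}. In
the variables of Ref.~\cite{FZ}, and with the integrand symmetrized in $t_1,t_2$,
\begin{equation}
I_M=\frac12\int_1^\infty dt\int_0^1dt_1\int_0^1dt_2\,
\frac{|t_1-t_2|}{\sqrt{(1-t_1)(1-t_2)}}
\left(\frac{\sqrt{t_1t_2}}{t}\right)^{M}\frac{(t-1)P'(t)}{P(t)^2}\;,
\label{IM}
\end{equation}
where $P(t)=(t-t_1)(t-t_2)$. The first result of Forrester \& Zuk \cite{FZ} is
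\begin{equation}
I_M=\frac{4}{M+1}\;.
\label{first}
\end{equation}
We shall prove it for every real $M>-1$.

The integral was first computed in Appendix~C of Ref.~\cite{PWZLW}, through a
long series of transformations. Ref.~\cite{FZ} instead deforms the exponents,
applies four integrations by parts, and extracts a double pole from the formula
of Dotsenko \& Fateev (DF) \cite{DF,PJF}. Like Ref.~\cite{PWZLW}, we isolate the
dependence on $M$ in a single variable. With the other two variables chosen as
below, the integrals over them have rational antiderivatives.

\subsection{A Change of Variables}

The integrand is non-negative, so the order of integration is immaterial. Put
\[
a=\sqrt{t_1t_2}\;,\qquad b=\sqrt{(1-t_1)(1-t_2)}\;.
\]
Then $t_1+t_2=1+a^2-b^2$. The triangle $0<t_2<t_1<1$ is mapped bijectively onto
the triangle $a,b>0$, $a+b<1$, and $|t_1-t_2|\,dt_1dt_2=4ab\,da\,db$. Hence
\begin{equation}
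I_M=4\int a\left(\frac at\right)^M\frac{(t-1)P'(t)}{P(t)^2}\,da\,db\,dt\;,
\qquad P(t)=(t-1)(t-a^2)+b^2t\;.
\end{equation}
Now set
\[
t=1+s\;,\qquad a=rt\;,\qquad b=us\;.
\]
The Jacobian is $st$, and the region becomes $0<r<1$, $u>0$,
$0<s<s_0\equiv(1-r)/(u+r)$. With $A=1-r^2$ and $B=u^2-r^2$ we have
$P=st(A+Bs)$ and $P'=A(1+2s)+Bs^2$. The integrand, including the Jacobian, is
therefore
\begin{equation}
r^{M+1}\,\frac{A(1+2s)+Bs^2}{(A+Bs)^2}
=r^{M+1}\,\frac{\partial}{\partial s}\,\frac{s(1+s)}{A+Bs}\;.
\end{equation}
Since $A+Bs_0=(1-r)(1+u)$ and $s_0(1+s_0)=(1-r)(1+u)/(u+r)^2$, we obtain
\begin{equation}
I_M=4\int_0^1dr\,r^{M+1}\int_0^\infty\frac{du}{(u+r)^2}
=4\int_0^1dr\,r^M=\frac4{M+1}\;,
\end{equation}
which is Eq.~(\ref{first}).

\section{The Calogero-Sutherland Integral}

At rational coupling $\lambda=p/q$, Ha \cite{Ha} expressed the dynamical
density-density correlator of the Calogero-Sutherland model as a $(p+q)$-fold
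integral with a prefactor $C$. Its leading non-oscillatory term at large
separations is proportional to $C{\cal A}$, where ${\cal A}$ is another
$(p+q)$-fold integral. The second result of Ref.~\cite{FZ} is the evaluation of
${\cal A}$, which gives $C{\cal A}=(2\pi^2\lambda)^{-1}$.

That derivation starts from the general DF formula, whose own proof relies on
multivalued contour integrals and principal values (see Refs.~\cite{DF,PJF}, and
Ref.~\cite{Sus} for the regularization involved). A confluent limit gives an
identity of Laguerre type, which diverges at $\lambda=p/q$. The coupling is
therefore displaced, and restored after two differentiations. We shall work
directly at the required coupling, comparing the integral with a positive series
that can be summed. The tools are partial fractions, the estimate
$\Gamma(u+\alpha)/\Gamma(u)\sim u^\alpha$, Fatou's lemma and dominated
convergence.

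Several ingredients come from earlier work. The series is the normalization of
the $z$-measures with Jack parameter, which Kerov \cite{K2} proved by partial
fractions. Our proof is a version of his in row coordinates, with polynomial
continuation in $z$ as in Ref.~\cite{BO1}. The idea of obtaining Selberg-type
integrals from such sums is also Kerov's \cite{K1}, for integrals with one
species of variable. Borodin \& Olshanski carried it over to hook-shaped regions
at $\lambda=1$ \cite[Sec.~6.2]{BO1}, and noted that there are positive
$z$-measures on such regions for other $\lambda$ \cite[Prop.~1.4]{BO2}. Ha's
integrand itself arose as a continuum limit of diagrams with $q$ long rows and
$p$ long columns \cite{Ha}; see also Ref.~\cite{LPS}. What we add is a uniform
comparison between the series and the two-species integral, which yields the
convergence and the value of the integral together.

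\subsection{The Integral Identity}

Let $\lambda>0$, let $b$ be real, and let $m,n\ge1$ be integers. For
$\xi=(x_1,\dots,x_m,y_1,\dots,y_n)$ with positive entries, put
$S=\sum_ix_i+\sum_jy_j$ and
\begin{equation}
f(\xi)=\prod_{i=1}^mx_i^{\lambda+b-1}\prod_{j=1}^ny_j^{(1-b)/\lambda-1}\cdot
\frac{\prod_{i<k}|x_i-x_k|^{2\lambda}\prod_{j<k}|y_j-y_k|^{2/\lambda}}
{\prod_{i=1}^m\prod_{j=1}^n(x_i+\lambda y_j)^2}\;.
\label{f}
\end{equation}
Write $c_{ij}=(i\lambda-j)(i\lambda-j+b)/\lambda$. Counting powers shows that the
measure $f\,d\xi$ is homogeneous of degree $c\equiv c_{mn}$. Let $R$ be the
rectangle of integer pairs $1\le i\le m$, $1\le j\le n$, and let $R^*$ be $R$
without $(m,n)$. We assume that
\begin{equation}
-\lambda<b<1\;,\qquad c_{ij}>0\quad\mbox{for all }(i,j)\in R^*\;.
\label{hyp}
\end{equation}
Under this assumption we shall prove that
\begin{equation}
\frac1{m!\,n!}\int_{(0,\infty)^{m+n}}Se^{-S}f\,d\xi=\frac1{\lambda K}\;,
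\label{main}
\end{equation}
where
\begin{equation}
K=\prod_{(i,j)\in R^*}(\lambda c_{ij})\;
\prod_{i=1}^m\frac{\Gamma(\lambda)}{\Gamma(i\lambda)\Gamma(i\lambda+b)}\;
\prod_{j=1}^n\frac{\Gamma(1/\lambda)}{\Gamma(j/\lambda)\Gamma((j-b)/\lambda)}\;.
\label{K}
\end{equation}

No convergent case is excluded by Eq.~(\ref{hyp}). Indeed, scaling $i$ of the
$x$'s and $j$ of the $y$'s to zero, with the remaining variables fixed, produces
the integral $\int_0s^{c_{ij}-1}ds$, and $c_{10}=\lambda+b$,
$c_{01}=(1-b)/\lambda$. Only $b=0$ is needed for the correlator. We retain $b$
because the proof is the same.

\subsection{A Sum over Young Diagrams}

Let $\kappa$ be a Young diagram with $|\kappa|$ boxes, row lengths $\kappa_i$ and
column lengths $\kappa'_j$. To its box $(i,j)$ we attach the numbers
\[
\gamma=j-1-\lambda(i-1)\;,\qquad h=\kappa_i-j+\lambda(\kappa'_j-i)\ge0\;.
\]
Kerov's sum rule is
\begin{equation}
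\sum_{|\kappa|=N}W^\lambda_\kappa(z,z')=\frac{(zz'/\lambda)_N}{N!}\;,
\qquad
W^\lambda_\kappa(z,z')\equiv\prod_{(i,j)\in\kappa}
\frac{(z+\gamma)(z'+\gamma)}{(h+1)(h+\lambda)}\;,
\label{sum}
\end{equation}
where $(u)_N=u(u+1)\cdots(u+N-1)$. Both sides are polynomials in $z,z'$, so it
suffices to prove it for $z=L\lambda$ and $z'=L\lambda+b$, with $L=1,2,\dots$
and any $b>-\lambda$. In this case $z+\gamma$ vanishes at the box $(L+1,1)$, and
only diagrams with at most $L$ rows contribute.

For such a diagram, put $\ell_i=\kappa_i+\lambda(L-i)$, so that
$\ell_{L+1}=-\lambda$, and let $g(u)=\Gamma(u+1)\Gamma(u+\lambda)$. For
$i\le k\le L$, consider the boxes of row $i$ with $\kappa_{k+1}<j\le\kappa_k$.
On these, $h$ runs in unit steps from $\ell_i-\ell_k$ to
$\ell_i-\ell_{k+1}-\lambda-1$, so their denominators multiply to
$g(\ell_i-\ell_{k+1}-\lambda)/g(\ell_i-\ell_k)$. The factors $z'+\gamma$ of row
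$i$ multiply to $\Gamma(\ell_i+\lambda+b)/\Gamma((L+1-i)\lambda+b)$, and the
factors $z+\gamma$ to the same expression with $b=0$. Thus
\begin{equation}
W^\lambda_\kappa(L\lambda,L\lambda+b)=
\prod_{i=1}^L\frac{\Gamma(\lambda)}{\Gamma(i\lambda)\Gamma(i\lambda+b)}\,
\frac{\Gamma(\ell_i+\lambda+b)}{\Gamma(\ell_i+1)}
\prod_{1\le i<k\le L}\frac{g(\ell_i-\ell_k)}{g(\ell_i-\ell_k-\lambda)}\;.
\label{rows}
\end{equation}

Next, consider the partial fraction expansions
\[
\prod_{k=1}^L\Bigl(1\pm\frac\lambda{u-\ell_k}\Bigr)
=1\pm\lambda\sum_{i=1}^L\frac{A_i^\pm(\kappa)}{u-\ell_i}\;,
\qquad
A_i^\pm(\kappa)=\prod_{k\ne i}\frac{\ell_i-\ell_k\pm\lambda}{\ell_i-\ell_k}\;.
\]
The coefficients of $u^{-1}$ and $u^{-2}$ at infinity give $\sum_iA_i^\pm=L$ and
$\sum_i\ell_iA_i^\pm=\sum_i\ell_i\pm\lambda\binom L2$. Since
$\sum_i\ell_i=|\kappa|+\lambda\binom L2$, it follows that
\begin{equation}
\sum_{i=1}^L\ell_iA_i^-(\kappa)=|\kappa|\;,\qquad
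\sum_{i=1}^L(\ell_i+\lambda+b)A_i^+(\kappa)=|\kappa|+zz'/\lambda\;.
\label{updown}
\end{equation}
The $i$th term of the first sum vanishes if $\kappa_i=\kappa_{i+1}$, that is, if
no box can be removed from row $i$. The $i$th term of the second vanishes if
$\kappa_i=\kappa_{i-1}$, that is, if no box can be added.

Suppose that the diagram $\tilde\kappa$ is obtained by adding a box to row $i$
of $\kappa$. For each $k\ne i$, the factor of Eq.~(\ref{rows}) belonging to the
pair $i,k$ is then multiplied by $(d+1)(d+\lambda)/[d(d+1-\lambda)]$, where
$d=\ell_i-\ell_k$. Hence
\begin{equation}
\tilde\ell_i\,A_i^-(\tilde\kappa)\,W^\lambda_{\tilde\kappa}
=(\ell_i+\lambda+b)\,A_i^+(\kappa)\,W^\lambda_\kappa\;,
\qquad\tilde\ell_i=\ell_i+1\;.
\end{equation}
Summing over all such pairs $\kappa,\tilde\kappa$ with $|\kappa|=N$, and using
Eq.~(\ref{updown}), we find
\[
(N+1)\sum_{|\kappa|=N+1}W^\lambda_\kappa
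=(N+zz'/\lambda)\sum_{|\kappa|=N}W^\lambda_\kappa\;.
\]
The empty diagram has weight one, so Eq.~(\ref{sum}) follows.

\subsection{The Continuum Limit}

For non-empty $\kappa$, the box $(1,1)$ contributes the factor $zz'$ to
$W^\lambda_\kappa$. Thus $w_\kappa\equiv|\kappa|W^\lambda_\kappa/(zz')$ is still
a polynomial in $z,z'$. We evaluate it at
\[
z=m\lambda-n\;,\qquad z'=z+b\;,
\]
where $zz'/\lambda=c$; the value $c=0$ is allowed. Eq.~(\ref{sum}) and the
binomial series give, for $\epsilon>0$,
\begin{equation}
\sum_{\kappa\ne\emptyset}w_\kappa e^{-\epsilon|\kappa|}
=\frac{e^{-\epsilon}}{\lambda(1-e^{-\epsilon})^{c+1}}\;.
\label{gen}
\end{equation}
We shall show that Eq.~(\ref{main}) is the limit $\epsilon\to0$ of this formula.

Since $z+\gamma=(m+1-i)\lambda-(n+1-j)$, we need only consider diagrams that
avoid the box $(m+1,n+1)$. Their boxes lie in $R$, to the right of $R$, or below
$R$. In $R$, the numerators $(z+\gamma)(z'+\gamma)$ of the boxes other than
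$(1,1)$ run through the numbers $\lambda c_{ij}$ with $(i,j)\in R^*$. To the
right of $R$ we have $z+\gamma\ge\lambda$, and below it $z+\gamma\le-1$. By
Eq.~(\ref{hyp}), all these numerators are positive.

A diagram $\kappa\supset R$ is specified by its part $\mu$ to the right of $R$
and the transpose $\nu$ of its part below $R$. These are arbitrary diagrams with
at most $m$ and $n$ rows, respectively. Put $\ell_i=\mu_i+\lambda(m-i)$ and
$\ell'_j=\nu_j+(n-j)/\lambda$, so that $h=\ell_i+\lambda\ell'_j$ on $R$. Below
$R$, we divide the numerator and denominator of each box by $\lambda^2$. The
three parts of the diagram then give
\begin{equation}
w_\kappa=
\frac{|\kappa|\prod_{R^*}(\lambda c_{ij})}
{\prod_{R}(\ell_i+\lambda\ell'_j+1)(\ell_i+\lambda\ell'_j+\lambda)}\;
W^\lambda_\mu(m\lambda,m\lambda+b)\;
W^{1/\lambda}_\nu\Bigl(\frac n\lambda,\frac{n-b}\lambda\Bigr)\;.
\label{factor}
\end{equation}
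The last two factors are known from Eq.~(\ref{rows}).

A non-empty diagram $\sigma\not\supset R$ satisfies
\begin{equation}
w_\sigma\le\mbox{const}\cdot w_{\sigma\cup R}\;,
\label{fill}
\end{equation}
with a constant independent of $\sigma$. To see this, compare the two products
box by box. The boxes outside $R$ contribute equally to both. In a box of
$\sigma\cap R$, filling the rectangle raises $h$ by at most $n+\lambda m$. Each
new box has $h\le n+\lambda m$ and a fixed positive numerator. Finally,
$|\sigma|\le|\sigma\cup R|$.

Let $D$ be the cone $x_1>\dots>x_m>0$, $y_1>\dots>y_n>0$. The gaps $x_i-x_{i+1}$
and $y_j-y_{j+1}$, where $x_{m+1}=y_{n+1}=0$, are coordinates on $D$ with unit
Jacobian. If all the gaps of $\xi$ are at least one, we define
$\kappa(\xi)\supset R$ by
\[
\mu_i-\mu_{i+1}=\lfloor x_i-x_{i+1}\rfloor-1\;,\qquad
\nu_j-\nu_{j+1}=\lfloor y_j-y_{j+1}\rfloor-1\;,
\]
and set
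\begin{equation}
r(\xi)=\frac1{Sf(\xi)}\sum_{\sigma\ne\emptyset:\ \sigma\cup R=\kappa(\xi)}w_\sigma\;.
\label{r}
\end{equation}
Elsewhere in $D$ we set $r=0$. Each $\kappa\supset R$ corresponds to a cell of
unit volume, and the differences $x_i-\ell_i$, $y_j-\ell'_j$ and $S-|\sigma|$ are
uniformly bounded. We claim that
\begin{equation}
r\ \mbox{is bounded}\;,\qquad
\lim_{\epsilon\to0}r(\xi/\epsilon)=K\quad\mbox{for every }\xi\in D\;.
\label{claim}
\end{equation}

Insert Eq.~(\ref{rows}) into Eq.~(\ref{factor}). The constant factors multiply
to $K$. The other factors match those of $Sf$ as follows:
\[
\begin{array}{c|c}
\mbox{factor of }w_{\kappa(\xi)}&\mbox{factor of }Sf(\xi)\\[2pt]\hline
\rule{0pt}{13pt}|\kappa|&S\\[2pt]
\Gamma(\ell_i+\lambda+b)/\Gamma(\ell_i+1)&x_i^{\lambda+b-1}\\[2pt]
g(\ell_i-\ell_k)/g(\ell_i-\ell_k-\lambda)&(x_i-x_k)^{2\lambda}\\[2pt]
(\ell_i+\lambda\ell'_j+1)^{-1}(\ell_i+\lambda\ell'_j+\lambda)^{-1}
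&(x_i+\lambda y_j)^{-2}
\end{array}
\]
The two middle lines also have counterparts in $\ell'$ and $y$, with
$(\lambda,b)$ replaced by $(1/\lambda,-b/\lambda)$. Each entry on the left is a
continuous function of one argument on a closed half-line, namely
$|\kappa|\ge1$, $\ell_i\ge0$, $\ell_i-\ell_k\ge\lambda$ or
$\ell_i+\lambda\ell'_j\ge0$. At infinity it is asymptotic to that argument
raised to the power shown on the right. The argument on the right is at least
one, and differs from that on the left by a bounded amount. The ratio of the two
entries is therefore bounded, and tends to one as all the gaps tend to infinity.

This accounts for the term $\sigma=\kappa(\xi)$ of Eq.~(\ref{r}). There are at
most $2^{mn}$ other terms. They are controlled by Eq.~(\ref{fill}), and are
absent as soon as $\mu_m>0$. This proves Eq.~(\ref{claim}).

We now write the series (\ref{gen}) as an integral over the cells, and use the
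homogeneity of $f\,d\xi$:
\[
\sum_{\sigma\ne\emptyset}w_\sigma e^{-\epsilon|\sigma|}
=e^{O(\epsilon)}\int_Dr\,Se^{-\epsilon S}f\,d\xi
=e^{O(\epsilon)}\,\epsilon^{-c-1}\int_Dr(\xi/\epsilon)\,Se^{-S}f\,d\xi\;.
\]
By Eq.~(\ref{gen}), the last integral tends to $1/\lambda$. Since $K>0$, Fatou's
lemma shows that $Se^{-S}f$ is integrable. Since $r$ is bounded, dominated
convergence then gives
\begin{equation}
K\int_DSe^{-S}f\,d\xi=\frac1\lambda\;.
\end{equation}
As $f$ is symmetric in the $x_i$ and in the $y_j$, this is Eq.~(\ref{main}).

In polar coordinates $\xi=S\omega$ we have $f\,d\xi=S^{c-1}dS\,d\Omega(\omega)$,
where the measure $\Omega$ on the simplex $S=1$ is now known to be finite. If
$c>0$, Eq.~(\ref{main}) therefore also gives, for $u>0$,
\begin{equation}
\frac1{m!\,n!}\int e^{-uS}f\,d\xi=\frac{u^{-c}}{\lambda cK}
=u^{-c}\prod_{i=1}^m\frac{\Gamma(i\lambda-n)\Gamma(i\lambda-n+b)}{\Gamma(\lambda)}
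\prod_{j=1}^n\frac{\Gamma(j/\lambda)\Gamma((j-b)/\lambda)}{\Gamma(1/\lambda)}\;.
\end{equation}
This is the Laguerre-type identity of Ref.~\cite{FZ}, whose parameters are
$\rho=\lambda$ and $\beta=\lambda+b-1$.

\subsection{Ha's Coefficient}

From now on,
\[
\lambda=p/q\;,\qquad m=q\;,\qquad n=p\;,\qquad b=0\;,
\]
with $p,q$ coprime positive integers. Then $c_{ij}=(i\lambda-j)^2/\lambda$
vanishes in $R$ only at $(q,p)$. Thus Eq.~(\ref{hyp}) holds, and $c=0$. The
integral to be computed and Ha's prefactor are
\begin{equation}
{\cal A}=\int_{(0,\infty)^{p+q}}S^2e^{-S}f\,d\xi\;,\qquad
C=\frac{\lambda^{2p(q-1)}\,\Gamma^2(p)\,\Gamma^q(\lambda)\,\Gamma^p(1/\lambda)}
{2\pi^2\,p!\,q!\,\prod_{i=1}^q\Gamma^2(i\lambda)
\prod_{j=0}^{p-1}\Gamma^2(1-j/\lambda)}\;.
\end{equation}
Coprimality cannot be dropped, since otherwise some $c_{ij}$ vanishes in $R^*$
and ${\cal A}$ diverges.

The functions $Se^{-S}$ and $S^2e^{-S}$ both have integral one against $dS/S$.
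Hence ${\cal A}$ is the total mass of $\Omega$, and Eq.~(\ref{main}) gives
${\cal A}=p!\,q!/(\lambda K)$. The product over $R^*$ in $K$ can be taken by
rows or by columns:
\begin{equation}
\prod_{R^*}(i\lambda-j)^2
=\Gamma^2(p)\prod_{i=1}^{q-1}\frac{\Gamma^2(i\lambda)}{\Gamma^2(i\lambda-p)}
=\Gamma^2(p)\,\lambda^{2p(q-1)}
\prod_{j=0}^{p-1}\frac{\Gamma^2((p-j)/\lambda)}{\Gamma^2(1-j/\lambda)}\;.
\end{equation}
Here $\Gamma^2(p)$ comes from the row $i=q$. For the second form, we first
replaced $(i,j)$ by $(q-i,p-j)$ in the other rows, which only changes the sign
of $i\lambda-j$. The first form yields
\begin{equation}
{\cal A}=\frac qp\,\frac{p!\,q!}{\Gamma^q(p/q)\,\Gamma^p(q/p)}
\prod_{j=1}^p\Gamma^2(jq/p)\prod_{i=1}^{q-1}\Gamma^2(ip/q-p)\;.
\label{second}
\end{equation}
The second form yields $K=2\pi^2p!\,q!\,C$, and so
\begin{equation}
C{\cal A}=\frac1{2\pi^2\lambda}\;.
\label{CA}
\end{equation}
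Eqs.~(\ref{second}) and (\ref{CA}) are the evaluations of Ref.~\cite{FZ}.

\subsection{Large Separations}

It remains to connect ${\cal A}$ with the correlator. Let $\rho_0$ be the
density, and put $k_0=2\pi\rho_0$ and $v=\lambda k_0$. Ha's formula \cite{Ha}
for separation $X$ and time $t$, which we take as given, can be written as
\begin{equation}
G(X,t)=Ck_0^2\int_{x_i>0,\ 0<y_j<1}S^2\,\Phi(\xi)\cos(k_0SX)\,e^{-iEt}f\,d\xi\;,
\label{Ha}
\end{equation}
where
\[
\Phi=\prod_{i=1}^q(1+x_i/\lambda)^{\lambda-1}\prod_{j=1}^p(1-y_j)^{1/\lambda-1}\;,
\qquad
E=k_0^2\Bigl(\lambda S+\sum_ix_i^2-\lambda\sum_jy_j^2\Bigr)\;.
\]
As in Ref.~\cite{FZ}, the non-oscillatory term means the contribution of the
end-point $\xi=0$; we make no claim about the other contributions. To isolate
it, fix $\eta>0$ and let $T=|X|+|t|\to\infty$ with $|X\pm vt|\ge\eta T$ for both
signs. Let $G_0$ be the integral (\ref{Ha}) with a smooth cut-off $\chi(S)$
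inserted, where $\chi=1$ near zero and $\chi=0$ for
$S\ge\min\{1/2,\ \eta/[4k_0(1+\lambda)]\}$. In polar coordinates,
\[
G_0=\frac{Ck_0^2}2\sum_\pm\int d\Omega(\omega)\int_0^\infty dS\,
S\,\chi(S)\,\Phi(S\omega)\,e^{i\phi_\pm(S)}\;,
\]
where $\phi_\pm=k_0(\pm X-vt)S-k_0^2t\,\theta(\omega)S^2$ and
$|\theta(\omega)|\le1+\lambda$.

On the support of $\chi$ we have $|\phi'_\pm|\ge k_0\eta T/2$ and
$\phi''_\pm=O(T)$. The amplitude $S\chi\Phi$ and its derivatives are bounded
uniformly in $\omega$, and at $S=0$ it vanishes with unit slope. Three
integrations by parts thus show that the inner integral equals
$-\phi'_\pm(0)^{-2}+O(T^{-3})$, uniformly in $\omega$. Since $\Omega$ has the
finite mass ${\cal A}$, Eq.~(\ref{CA}) gives
\begin{equation}
G_0(X,t)=-\frac1{4\pi^2\lambda}\left[\frac1{(X-vt)^2}+\frac1{(X+vt)^2}\right]
+O(T^{-3})\;.
\end{equation}
This is the asymptotic formula of Refs.~\cite{Ha,FZ}, with an estimate of the
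error in the end-point contribution.

\end{document}
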